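\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\title{Double regression models for positive-unlabelled data\\ with an arbitrary link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive-unlabelled data reveal only the product of the posterior probability and the propensity score. When both are logistic, the product is known to determine them up to an interchange. We ask which link functions have this property, and find that the logistic form is almost irrelevant. For every continuous, strictly increasing distribution function, the model is identifiable whenever the two slope vectors differ. No smoothness or tail rate is needed. For equal slopes we characterise the links for which identifiability fails: they are the log-log link and certain oscillating modifications of it. With three factors, or with two different links, distinct slopes no longer suffice. We prove that for any number of factors and any links the exceptional parameters still form a null set. As an application, the global joint maximum likelihood estimator in the two-factor model with distinct slopes is strongly consistent for every link, without moment or compactness assumptions.
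\end{abstract}

\section{Introduction}

In positive-unlabelled (PU) data some members of the positive class carry a label, and all other observations are left without one. A medical register, for instance, lists the diagnosed patients and does not separate the undiagnosed ones from the healthy. The probability of seeing a label is then the product of two unknown functions of the features: the probability of being positive, and the probability that a positive case is labelled. The second is called the propensity score.

Elkan and Noto \cite{EN} treated a constant propensity score, an assumption known as Selected Completely at Random (SCAR). Later methods let the score depend on the features and fit both functions together \cite{BRD,Gong}. This makes sense only if the product determines its factors. Furma\'nczyk, Mielniczuk, Rejchel and Teisseyre \cite{FMRT} showed that it does, up to an interchange, when both factors are logistic; see also \cite{SSZ,TEY}. They report an extension to other response functions $F$ under conditions on $F'/F$. In ecology, where similar products describe presence and detection, identification of this kind has been criticised for depending on the chosen link \cite{KK}.

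It is therefore natural to ask \emph{for which response functions the double model is identifiable}. The difficulty lies in proportional slope vectors, since the two factors then cannot be varied separately. This case is central in PU learning. It covers every model with one feature, the assumption that posterior and propensity order the observations in the same way \cite{Kato}, and Scenario~2 for the artificial data in \cite{FMRT}.

We answer the question completely. Firstly, if the slope vectors differ, then \emph{every} response function gives an identifiable model. Secondly, for equal slopes we give a necessary and sufficient condition for failure. Among response functions with a non-oscillating upper tail, it singles out the log-log link. Thirdly, for any number of factors, each with its own arbitrary response function, almost every parameter is identifiable. In particular, using links of different types for the two factors generically removes the interchange ambiguity. Finally, we deduce consistency of joint maximum likelihood (ML) estimation over the whole parameter space.

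Section \ref{background} fixes the notation and Section \ref{main} contains the identifiability theorems. Estimation is treated in Section \ref{estimation}, and earlier work is compared in Section \ref{related}. Section \ref{examples} shows that the assumptions are needed, and Section \ref{conclusions} concludes. The longer proofs are in the Appendix.

\section{Background}
\label{background}

Let $X\in\R^p$ be the feature vector, $Y\in\{0,1\}$ the class and $S\in\{0,1\}$ the label indicator, with $S\le Y$. We observe independent copies $(X_i,S_i)$, $i=1,\dots,n$, of $(X,S)$. The functions $y(x)=P(Y=1\mid x)$, $e(x)=P(S=1\mid Y=1,x)$ and $s(x)=P(S=1\mid x)$ satisfy
\[
s(x)=y(x)e(x).
\]

By a \emph{response function} we mean any increasing bijection $F:\R\to(0,1)$, that is, any continuous and strictly increasing distribution function. Its inverse is the link. The logistic response function is $\sigma(t)=1/(1+e^{-t})$. The \emph{double model} with response function $F$ assumes that
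\begin{equation}
\label{model}
y(x)=F(\beta_0^*+\beta^{*T}x),\qquad e(x)=F(\gamma_0^*+\gamma^{*T}x).
\end{equation}
We call $\beta^*,\gamma^*\in\R^p$ the slopes. For $\theta=(\beta_0,\beta,\gamma_0,\gamma)$ we write
\[
s_\theta(x)=F(\beta_0+\beta^Tx)F(\gamma_0+\gamma^Tx),
\]
so that $s=s_{\theta^*}$. Let $[\theta^*]$ be the set consisting of $\theta^*$ and its interchanged version $(\gamma_0^*,\gamma^*,\beta_0^*,\beta^*)$. We say that $\theta^*$ is \emph{identifiable on} $\mathcal X\subset\R^p$ if $s_\theta=s$ on $\mathcal X$ implies $\theta\in[\theta^*]$. If $\beta^*=\gamma^*=0$, then $s$ is constant and $\theta^*$ is not identifiable, whatever $F$ is.

Throughout, $h=-\log F$. This function is continuous and strictly decreasing, with
\begin{equation}
\label{ends}
h(-\infty)=\infty,\qquad h(+\infty)=0.
\end{equation}

\section{Identifiability of posterior probability and propensity score}
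\label{main}

\subsection{Different slopes}

It is enough that the features vary freely in one direction, along which the two slopes differ. The remaining features may be discrete. We use the following condition on $\mathcal X$ and $\theta^*$.

\medskip
\noindent\textbf{(A)} For some $z\in\R^p$ with $\beta^{*T}z\ne\gamma^{*T}z$, the set $\mathcal X$ contains a family of lines parallel to $z$ whose union lies in no affine hyperplane. If $F$ is real analytic, nonempty open segments may be used instead of lines.
\medskip

For $\mathcal X=\R^p$ this says only that $\beta^*\ne\gamma^*$.

\begin{Theorem}
\label{every}
Let $F$ be any response function. If (A) holds, then $\theta^*$ is identifiable on $\mathcal X$.
\end{Theorem}

The theorem rests on a statement about one variable. The idea is to integrate the identity between two sums. This turns it into a proportionality between two averages of $h$, and these averages are ordered in opposite ways at the two ends of the line.

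\begin{Lemma}
\label{line}
Let $u_i(t)=a_i+b_it$, $i=1,\dots,4$, with $b_1\ne b_2$. If
\begin{equation}
\label{four}
h(u_1(t))+h(u_2(t))=h(u_3(t))+h(u_4(t))\qquad\text{for all }t\in\R,
\end{equation}
then $\{u_1,u_2\}=\{u_3,u_4\}$.
\end{Lemma}

\begin{proof}
\emph{Step 1: signs of the slopes.} By (\ref{ends}), the limits of either side of (\ref{four}) depend on the signs of its two slopes as follows, with $0<c<\infty$:
\[
\begin{array}{c|cccccc}
\text{signs}&+,+&+,0&+,-&0,0&0,-&-,-\\ \hline
t\to-\infty&\infty&\infty&\infty&c&c&0\\
t\to+\infty&0&c&\infty&c&\infty&\infty
\end{array}
\]
Hence both sides have the same pair of signs, and it is not $0,0$. If exactly one slope on each side is zero, the constant summands both equal $c$. The other summands then agree too, and we are done because $h$ is injective.

In the remaining cases we may replace $t$ by $-t$ and reorder each pair so that
\[
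b_1>b_2,\qquad b_3\ge b_4,\qquad b_1,b_3>0,\qquad b_2b_4>0.
\]
It suffices to show that $u_1=u_3$. Suppose not. We have
\begin{equation}
\label{diff}
h(u_1)-h(u_3)=h(u_4)-h(u_2),
\end{equation}
so the affine functions $u_1-u_3$ and $u_4-u_2$ have the same sign at every point. This leaves two cases.

\emph{Step 2: integration.} In Case I both differences are nonzero constants, so $b_1=b_3$ and $b_2=b_4$. For $r\in[0,1]$ put
\[
U_r=(1-r)u_3+ru_1,\qquad V_r=(1-r)u_2+ru_4.
\]
In Case II the differences have a common zero, and $b_1-b_3$ and $b_4-b_2$ are nonzero and of the same sign. Shift $t$ so that the common zero is $0$. Then $a_1=a_3$ and $a_2=a_4$, and we put
\[
U_r(t)=a_1+b_3(b_1/b_3)^rt,\qquad V_r(t)=a_2+b_2(b_4/b_2)^rt.
\]
In both cases define the positive continuous functions
\[
A(t)=\int_0^1h(U_r(t))\,dr,\qquad B(t)=\int_0^1h(V_r(t))\,dr.
\]
In Case I we have $A(t)=(a_1-a_3)^{-1}\int_{u_3(t)}^{u_1(t)}h(\xi)\,d\xi$, and similarly for $B$. Thus
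\[
A'=\frac{b_1\,[h(u_1)-h(u_3)]}{a_1-a_3},\qquad B'=\frac{b_2\,[h(u_4)-h(u_2)]}{a_4-a_2}.
\]
In Case II, for $t\ne0$, we have $A(t)=[\log(b_1/b_3)]^{-1}\int_{b_3t}^{b_1t}h(a_1+\xi)\,d\xi/\xi$, and similarly for $B$. Thus
\[
A'=\frac{h(u_1)-h(u_3)}{t\log(b_1/b_3)},\qquad B'=\frac{h(u_4)-h(u_2)}{t\log(b_4/b_2)}.
\]
In either case, (\ref{diff}) and continuity at $0$ give constants $\kappa$ and $C$ such that
\[
A(t)=\kappa B(t)+C\qquad\text{for all }t\in\R.
\]

\emph{Step 3: the two ends.} If $b_2<0$, then $A(t)\to\infty$ and $B(t)\to0$ as $t\to-\infty$, which is impossible. So all four slopes are positive. Letting $t\to+\infty$ gives $C=0$, so $A/B$ is constant.

The slope of $U_r$ exceeds that of $V_r$ for every $r\in[0,1]$. In Case I this is the inequality $b_1>b_2$. In Case II either $b_1>b_3\ge b_4>b_2$ or $b_3>b_1>b_2>b_4$. Hence $b_3>b_2$ and $b_1>b_4$, and $b_3^{1-r}b_1^r>b_2^{1-r}b_4^r$.

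By compactness the difference of the slopes is bounded away from zero. Therefore $U_r(t)>V_r(t)$ for all $r$ when $t$ is large, and $U_r(t)<V_r(t)$ for all $r$ when $-t$ is large. So $A/B<1$ at one end and $A/B>1$ at the other, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{every}]
Let $s_\theta=s$ on $\mathcal X$. For analytic $F$, equality on a segment extends to the line containing it. By Lemma \ref{line}, on each line of the family the two affine predictors of $\theta$ agree, in some order, with those of $\theta^*$. In particular, after an interchange, $\beta^Tz=\beta^{*T}z$ and $\gamma^Tz=\gamma^{*T}z$. These two numbers differ, so the order is the same on all the lines. Affine functions which agree on a set lying in no hyperplane are equal. Hence $\theta=\theta^*$.
\end{proof}

\subsection{Equal slopes}

When $\beta^*=\gamma^*$, the link does matter. For a \emph{log-log} response function $F(t)=\exp(-ce^{-\lambda t})$, with $c,\lambda>0$, the product $F(t+a_1)F(t+a_2)$ depends on the intercepts only through $e^{-\lambda a_1}+e^{-\lambda a_2}$. The next result shows that every failure is of this kind, up to a bounded oscillating factor in the exponent. Fourier transforms are taken in the sense of tempered distributions.

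\begin{Theorem}
\label{equal}
Let $F$ be any response function.
\begin{enumerate}
\item[(i)] If $\beta^*=\gamma^*$ and $s_\theta=s$ on $\R^p$, then $\beta=\gamma=\beta^*$.
\item[(ii)] Let $\{a_1,a_2\}\ne\{a_3,a_4\}$ and $\psi(\zeta)=e^{-a_1\zeta}+e^{-a_2\zeta}-e^{-a_3\zeta}-e^{-a_4\zeta}$. The identity
\begin{equation}
\label{shift}
F(t+a_1)F(t+a_2)=F(t+a_3)F(t+a_4),\qquad t\in\R,
\end{equation}
holds if and only if
\begin{equation}
\label{gumbel}
F(t)=\exp\{-e^{-\lambda t}M(t)\},
\end{equation}
where $\lambda>0$, $\psi(\lambda)=0$, $0<\inf M\le\sup M<\infty$, and the Fourier transform of $M$ is supported in the discrete set $Z=\{\omega\in\R:\psi(\lambda+i\omega)=0\}$.
\item[(iii)] If such an $M$ has a limit at $+\infty$ or at $-\infty$, then it is constant.
\end{enumerate}
\end{Theorem}

The proof is in Appendix \ref{app:equal}. Non-constant $M$ do occur. Let $\varphi$ be the golden ratio, so that $\varphi^3+1=2\varphi^2$. For small $\varepsilon$ the response function $F(t)=\exp\{-\varphi^{-t}(1+\varepsilon\sin2\pi t)\}$ satisfies $F(t-3)F(t)=F(t-2)^2$. A weak regularity condition excludes such examples.

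\begin{Corollary}
\label{loglog}
Suppose that for each $\lambda>0$ the function $e^{\lambda t}(1-F(t))$ has a limit in $[0,\infty]$ as $t\to+\infty$. Then every $\theta^*$ with $(\beta^*,\gamma^*)\ne(0,0)$ is identifiable on $\R^p$ if and only if $F$ is not log-log.
\end{Corollary}

\begin{proof}
We have seen that log-log response functions fail. Conversely, by Theorems \ref{every} and \ref{equal}(i), a failure yields an identity (\ref{shift}) with $\{a_1,a_2\}\ne\{a_3,a_4\}$. Then (\ref{gumbel}) holds. Since $h(t)/(1-F(t))\to1$ as $t\to+\infty$, the function $M(t)=e^{\lambda t}h(t)$ has a limit there, and so it is constant.
\end{proof}

Thus the logit, probit, Student, Cauchy, Laplace and complementary log-log links all identify every non-constant $s$.

\subsection{Several factors and different links}

A label may require several successive events, such as a visit, a test and a report. The function $s$ then has more than two factors, and their links need not agree. Theorem \ref{every} fails in this setting (Section \ref{examples}), but only on a null set. In the next statement the directions $d_i$ are fixed and may all coincide, so proportional slopes are not discarded as exceptional.

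\begin{Theorem}
\label{generic}
Let $F_1,\dots,F_k$ be any response functions and let $d_1,\dots,d_k$ be nonzero vectors in $\R^p$. The following holds for Lebesgue almost every $(a_1,b_1,\dots,a_k,b_k)\in\R^{2k}$. If $u_i(x)=a_i+b_id_i^Tx$, and $v_1,\dots,v_k$ are arbitrary affine functions with
\[
\prod_{j=1}^kF_j(v_j(x))=\prod_{i=1}^kF_i(u_i(x))\qquad\text{for all }x\in\R^p,
\]
then there is a permutation $\tau$ such that $F_j\circ v_j=F_{\tau(j)}\circ u_{\tau(j)}$ for all $j$.
\end{Theorem}

The proof is in Appendix \ref{app:generic}. If $\tau(j)=i$, then $F_j^{-1}\circ F_i$ is affine, that is, $F_i$ and $F_j$ are of the same type. Suppose now that $y$ and $e$ have response functions of different types, for example logit and probit. Then for almost every parameter $s$ determines the \emph{ordered} pair $(y,e)$. No ordering of the parameter norms, such as that assumed in \cite{FMRT,RTM}, is needed.

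\section{Joint maximum likelihood estimation}
\label{estimation}

We return to model (\ref{model}). The JOINT method of \cite{FMRT}, with $F$ in place of $\sigma$, is based on the criterion
\[
Q_n(\theta)=\frac1n\sum_{i=1}^n\bigl[S_i\log s_\theta(X_i)+(1-S_i)\log(1-s_\theta(X_i))\bigr],\qquad\theta\in\R^{2p+2}.
\]

\begin{Theorem}
\label{ml}
Let $F$ be any response function, and let (A) hold with $\mathcal X$ equal to the support of $X$.
\begin{enumerate}
\item[(i)] With probability one, every sequence with $Q_n(\theta_n)\ge Q_n(\theta^*)-o(1)$ satisfies $\mathrm{dist}(\theta_n,[\theta^*])\to0$. Moreover, $Q_n$ has a global maximiser $\hat\theta_n$ for all large $n$.
\item[(ii)] Suppose also that $F$ is real analytic, $F'>0$ and $X$ is bounded. Then the Fisher information $I(\theta^*)$ is nonsingular. If the two halves of $\hat\theta_n$ are ordered so that it is closest to $\theta^*$, then $\sqrt n(\hat\theta_n-\theta^*)$ converges in law to $N(0,I(\theta^*)^{-1})$.
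\end{enumerate}
\end{Theorem}

The proof is in Appendix \ref{app:ml}. For the logistic link, Theorem 2 of \cite{FMRT} provides a consistent sequence of local maximisers under an integrability condition, and \cite{RTM} proves risk consistency over growing balls for sub-Gaussian features. Part (i) has no moment condition and no bound on the parameters.

\section{The related results}
\label{related}

\emph{Products of binary regressions.} Identifiability of the logistic product on $\R^p$ is in \cite{SSZ} and \cite{FMRT}. Tomo, Eguchi and Yoneoka \cite{TEY} prove it on open sets, noting that constant $s$ must be excluded. Their Theorem 5.2, for mixed continuous and discrete features, follows from Theorem \ref{every} with $F=\sigma$. Earlier work used a feature present in only one factor \cite{DDD}, or treated the probit link \cite{Poirier}. The closest result for general links is Theorem 5 in the online appendix of \cite{FMRT}. We know it from its description in the main text of that paper, according to which it assumes conditions on $F'/F$. Theorem \ref{every} does not even require $F$ to have a density, and Theorem \ref{equal} gives the exact condition in the remaining case. Generic identifiability for one particular pair of different response families, with $p\ge2$, is shown in \cite{SSZ}.

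\emph{Maxima of independent variables.} Let $Z_1,Z_2$ be independent with distribution function $F$. For $p=1$ and positive slopes, $s$ is the distribution function of $\max(\mu_1+\rho_1Z_1,\mu_2+\rho_2Z_2)$ with $\rho_1,\rho_2>0$. Anderson and Ghurye \cite{AG} proved unique factorisation of such products, with any number of factors, for families in which the ratio of any two densities tends to $0$ or $\infty$ in the upper tail. The Cauchy scale family was added in \cite{MNM}. For two factors our results need no such condition: the law of the maximum always determines the scales, and it determines the locations whenever the scales differ. For equal scales and any number of factors, Ma and Yang \cite[Proposition 2.1]{MY} prove identifiability when some weak derivative of $\log F$ is integrable and nonzero, and they note the Gumbel counterexample. For two factors, Theorem \ref{equal} replaces this sufficient condition by a characterisation.

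\emph{Ridge functions and the methods used.} The function $\log s$ is a sum of ridge functions. Separating such functions when their directions differ is a well-studied problem \cite{Yuan}, but this gives nothing for parallel directions. Relations between parallel terms are the affine symmetries studied for neural networks in \cite{VB}. The integration in Case II of Lemma \ref{line} is the device behind Frullani's integral. The form (\ref{gumbel}) resembles the solutions of the integrated Cauchy functional equation \cite{LR}. The comparison of tangent spaces in the proof of Theorem \ref{generic} is adapted from the theory of secant varieties \cite{CC}, and Lemma \ref{separation} is a linear analogue of Neumann's separation lemma \cite{Neumann}. Working with distributions lets us use these ideas for links that are merely continuous.

\section{Examples}
\label{examples}

The identities below, all with $p=1$, show what happens when an assumption of Theorem \ref{every} is dropped. Let $G(t)=\sigma(t)\sigma(2t)$, which is a response function.

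\begin{enumerate}
\item \textbf{Three factors.} Since $\sigma(t)/\sigma(-t)=e^t$, we have
\[
\sigma(t)\sigma(2t)\sigma(-3t)=\sigma(-t)\sigma(-2t)\sigma(3t).
\]
So distinct slopes do not identify three factors, even for the logistic link.

\item \textbf{Two different links.} We have $\sigma(t)G(2t)=\sigma(4t)G(t)$. Together with the first example, this shows that Theorem \ref{generic} needs an exceptional set beyond coinciding slopes.

\item \textbf{Unknown link.} For $F(t)=\sigma(t)\sigma(3t)$ we have $F(t)F(2t)=G(t)G(3t)$. The link may be arbitrary, but if it is unknown then even the ratio of the slopes is undetermined.

\item \textbf{The values $0$ and $1$.} For $F(t)=\min(1,e^t)$ we have $F(t)F(4t)=F(2t)F(3t)$. For $F(t)=e^{-1/t}I\{t>0\}$ we have $F(t)F(t/4)=F(t/2)F(t/3)$. So neither inequality in $0<F<1$ can be dropped.

\item \textbf{Incomplete lines.} The Laplace response function equals $e^t/2$ for $t\le0$, so $F(t)F(4t)=F(2t)F(3t)$ for all $t\le0$. Without analyticity, the lines in (A) cannot be replaced even by half-lines.
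\end{enumerate}

\section{Conclusions}
\label{conclusions}

With different slopes, identifiability of the double model comes from having two factors with a common, known link, and not from the shape of that link. The shape matters only for equal slopes, where the log-log link and certain modulations of it are the only obstructions. For more factors or different links, identifiability holds for almost every parameter.

Our results do not say how well conditioned the estimation problem is, and the last example shows that the identifying information may come from a small part of the feature space. Quantitative versions of Theorem \ref{every} would therefore be useful. It also remains open to describe the exceptional set in Theorem \ref{generic} for a general link.

\appendix

\section{Proof of Theorem \ref{equal}}
\label{app:equal}

(i) If $\beta\ne\gamma$, then Theorem \ref{every} applied to $\theta$ gives $\beta^*\ne\gamma^*$. So $\beta=\gamma$. If $\beta\ne\beta^*$, take $x=t(\beta-\beta^*)$ with $t$ large. Both predictors of $\theta$ then exceed both predictors of $\theta^*$, so $s_\theta(x)>s(x)$, a contradiction.

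(ii) Assume (\ref{shift}). As $h$ is strictly decreasing, the two pairs have no common element and one of them lies strictly inside the other. Relabelling changes at most the sign of $\psi$, so we may assume $a_1<a_3\le a_4<a_2$. Let $\chi=I_{[a_1,a_3]}-I_{[a_4,a_2]}$. By (\ref{shift}), the function $t\mapsto\int\chi(a)h(t+a)\,da$ has derivative zero. It tends to $0$ at $+\infty$, so
\begin{equation}
\label{chi}
\int\chi(a)h(t+a)\,da=0\qquad\text{for all }t.
\end{equation}
Since $h$ is positive and strictly decreasing, this forces $a_3-a_1<a_2-a_4$. Thus $\int\chi(a)e^{-\lambda(a-a_3)}da$ is negative at $\lambda=0$. It tends to $+\infty$ with $\lambda$, so it vanishes at some $\lambda>0$. For this $\lambda$ we have $\psi(\lambda)=\lambda\int\chi(a)e^{-\lambda a}da=0$.

Put $M(t)=e^{\lambda t}h(t)$ and $K(a)=\int_{-\infty}^a\chi(\xi)e^{-\lambda\xi}d\xi$. The function $K$ is Lipschitz, positive on $(a_1,a_2)$ and zero elsewhere. By (\ref{chi}),
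\[
\frac{d}{dt}\int K(a)M(t+a)\,da=-\int K'(a)M(t+a)\,da=-e^{\lambda t}\int\chi(a)h(t+a)\,da=0.
\]
Hence $\int K(a)e^{\lambda a}h(t+a)\,da$ is a positive constant multiple of $e^{-\lambda t}$. By monotonicity of $h$, there is $C>0$ with
\[
h(t+a_2)\le Ce^{-\lambda t}\le h(t+a_1)\qquad\text{for all }t.
\]
So $M$ is bounded above and bounded away from zero.

For any $F$ of the form (\ref{gumbel}) with bounded $M$, identity (\ref{shift}) is equivalent to
\begin{equation}
\label{fourier}
\psi(\lambda-i\omega)\,\widehat M(\omega)=0.
\end{equation}
The set $Z$ is symmetric, and it has no accumulation point because $\psi$ is entire and not identically zero. Thus (\ref{fourier}) implies that $\widehat M$ is supported in $Z$. This proves necessity.

Conversely, let $M$ be bounded with $\widehat M$ supported in $Z$. For $\omega\in Z$ choose a Schwartz function $\rho$ such that $\hat\rho=1$ near $\omega$ and the support of $\hat\rho$ meets $Z$ only at $\omega$. The Fourier transform of $M*\rho$ is supported at $\omega$, so $M*\rho$ is a polynomial times $e^{i\omega t}$. Being bounded, it equals $c_\omega e^{i\omega t}$. Hence near each $\omega\in Z$ the distribution $\widehat M$ is a multiple of the point mass at $\omega$, and (\ref{fourier}) follows.

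(iii) If $M$ has a limit at one end, so does $M*\rho$. Then $c_\omega=0$ for all $\omega\ne0$, and $M$ is constant. \qed

\section{Proof of Theorem \ref{generic}}
\label{app:generic}

We identify the affine function $u(t)=a+bt$ with the point $(a,b)$, and write $\mathcal A=\{u:b\ne0\}$. For a Schwartz distribution $w$ on $\R$ and $u\in\mathcal A$, define $w\circ u$ by $\langle w\circ u,\phi\rangle=|b|^{-1}\langle w,\phi\circ u^{-1}\rangle$. Paired with any test function $\phi$, it is a $C^\infty$ function of $u$, and
\begin{equation}
\label{derivatives}
\partial_a(w\circ u)=w'\circ u=b^{-1}(w\circ u)',\qquad \partial_b(w\circ u)=t\,(w'\circ u).
\end{equation}
Smoothness of families of distributions is always meant in this weak sense. We use the following fact repeatedly.

\medskip
\noindent\textbf{(D)} Let $V$ be a finite-dimensional space of distributions, possibly $\{0\}$. If a smooth family of distributions takes values in $V$ on a measurable set $E$, then all its partial derivatives lie in $V$ at every density point of $E$.
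\medskip

Indeed, a smooth scalar function which vanishes on $E$ vanishes to infinite order at each density point. Otherwise its first nonzero Taylor term would keep it nonzero on a small open cone with vertex at that point. Apply this to the pairings with the test functions annihilated by $V$.

\begin{Lemma}
\label{separation}
Let $V$ and $W$ be finite-dimensional spaces of distributions. For almost every $u\in\mathcal A$, each $w\in W$ with $w\circ u\in V$ is a polynomial.
\end{Lemma}

\begin{proof}
We prove the following claim. If no nontrivial linear combination of $w_1,\dots,w_m$ is a polynomial, then for every finite-dimensional $V$ the distributions $w_1\circ u,\dots,w_m\circ u$ are linearly independent modulo $V$ for almost every $u$. The lemma follows on taking for $w_1,\dots,w_m$ a basis of a complement of the polynomials in $W$, and adding to $V$ all polynomials up to the largest degree occurring in $W$.

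We use induction on $m$, the case $m=0$ being empty. Suppose that dependence occurs on a set $E$ of positive measure; this set is closed in $\mathcal A$. Let $V_1$ be the span of all $f$, $f'$ and $tf'$ with $f\in V$. By the induction hypothesis, after removing a null set, $w_1\circ u,\dots,w_{m-1}\circ u$ are independent modulo $V_1$ for $u\in E$. So there are unique numbers $c_j(u)$ with
\[
R(u):=w_m\circ u+\sum_{j<m}c_j(u)\,w_j\circ u\in V,\qquad u\in E.
\]
Near any point of $E$ there are test functions $\phi_1,\dots,\phi_{m-1}$, annihilated by $V$, for which the matrix $(\langle w_j\circ u,\phi_l\rangle)_{j,l<m}$ is invertible. Restrict to such a neighbourhood in which $E$ has positive measure. By Cramer's rule the $c_j$ extend smoothly to it.

By (\ref{derivatives}),
\[
\partial_aR=b^{-1}R'+\sum_{j<m}(\partial_ac_j)\,w_j\circ u,\qquad
\partial_bR=b^{-1}tR'+\sum_{j<m}(\partial_bc_j)\,w_j\circ u.
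\]
By (D), both sums lie in $V_1$ for almost every $u\in E$. Hence $\nabla c_j=0$ almost everywhere on $E$. Consequently all derivatives of $c_j$ of positive order vanish at every density point of $E$.

Fix a density point $u_0=(a_0,b_0)\in E$. Put $w=w_m+\sum_{j<m}c_j(u_0)w_j$ and $f=w\circ u_0$. By (D), for $0\le i\le n$,
\[
b_0^{-n}\,t^if^{(n)}=\partial_a^{\,n-i}\partial_b^{\,i}R(u_0)\in V.
\]
Taking $i=0$ shows that $f$ solves a nontrivial linear differential equation with constant coefficients, so $f$ is analytic. Taking $n=\dim V$ and $i=0,\dots,n$ gives a nonzero polynomial $q$ with $qf^{(n)}=0$. Hence $f^{(n)}=0$ and $w$ is a polynomial, a contradiction.
\end{proof}

For a response function $F$ let $g=-h'$, in the sense of distributions. This is a locally finite positive measure which charges every interval. By (\ref{ends}) it is finite on right half-lines and infinite on left half-lines.

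\begin{Lemma}
\label{nonpolynomial}
(i) If $q$ is a nonzero polynomial, then $qg$ is not a polynomial.

(ii) Let $\ell\ne0$ be affine and $c\in\R$. If $\ell g'+cg$ is a polynomial, then $\ell$ is constant and $g=Ce^{-\lambda t}$ for some $C,\lambda>0$.
\end{Lemma}

\begin{proof}
(i) Otherwise $g$ has a rational density outside a finite set. A rational function which is integrable near $+\infty$ is integrable near $-\infty$, a contradiction.

(ii) If $\ell$ is constant, then $g$ is a polynomial plus a multiple of an exponential. Since $g$ is nonzero and integrable near $+\infty$, it has the stated form. Suppose that $\ell(t)=b(t-t_0)$ with $b\ne0$. For $\xi=t-t_0>0$, solving the differential equation shows that $g$ is a finite linear combination of $\xi^{-c/b}$ and of terms $\xi^n$, $\xi^n\log\xi$ with integers $n\ge0$. Integrability near $+\infty$ leaves only $C\xi^{-c/b}$ with $C\ne0$ and $c/b>1$. This is not integrable near $\xi=0$, a contradiction.
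\end{proof}

We first prove the theorem for $p=1$, where we may take $d_i=1$. In this appendix $\theta=(u_1,\dots,u_k)$. Put $h_i=-\log F_i$, $g_i=-h_i'$ and
\[
\Phi(\theta)=\sum_ih_i\circ u_i.
\]
On $\mathcal A^k$ this map is smooth. Its derivative in the direction of affine functions $\ell_1,\dots,\ell_k$ is
\[
D\Phi(\theta)[\ell_1,\dots,\ell_k]=-\sum_i\ell_i\,(g_i\circ u_i).
\]
Call $\eta=(v_1,\dots,v_k)\in\R^{2k}$ a \emph{rival} of $\theta\in\mathcal A^k$ if $\Phi(\eta)=\Phi(\theta)$ but the list $(h_j\circ v_j)$ is not a permutation of $(h_i\circ u_i)$. The set of such pairs $(\theta,\eta)$ is locally closed. So the set $\mathcal B$ of those $\theta$ which have a rival is $\sigma$-compact. We assume that $\mathcal B$ has positive measure and derive a contradiction.

\emph{Step 1: generic independence.} Let $W_i$ consist of all $qg_i+\ell g_i'$, where $q$ and $\ell$ are polynomials of degree at most $2$ and $1$, respectively. Let $\Omega$ be the set of $\theta\in\mathcal A^k$ such that
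\begin{equation}
\label{independent}
\sum_iw_i\circ u_i=0,\quad w_i\in W_i\qquad\Longrightarrow\qquad\text{every }w_i\text{ is a polynomial}.
\end{equation}
For each $i$, the set of $\theta$ admitting such a relation with $w_i$ non-polynomial is the projection of a locally closed set, so it is measurable. It is null by Fubini's theorem and Lemma \ref{separation}, applied with $W=W_i$ and $V=\sum_{j\ne i}W_j\circ u_j$. Thus $\Omega$ has full measure.

By Lemma \ref{nonpolynomial}(i), for $\theta\in\Omega$ the measures $g_i\circ u_i$ satisfy no nontrivial linear relation with polynomial coefficients of degree at most $2$. In particular $D\Phi(\theta)$ is injective.

\emph{Step 2: a smooth family of rivals.} For each point of $\Omega$ there are $2k$ test functions, defining a linear map $\pi$ into $\R^{2k}$, such that $\Psi=\pi\circ\Phi$ is a diffeomorphism on a neighbourhood $U$ of that point. Countably many such neighbourhoods cover $\Omega$. Fix $\pi$ and $U$ such that $\mathcal B\cap U$ has positive measure.

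By Sard's theorem, the critical values of $\Psi$ on $\mathcal A^k$ form a null set. So do the values $\Psi(\eta)$ at those $\eta$ which have a constant component. Indeed, these have the form $c\,\pi(1)+\sum_{j\in J}\pi(h_j\circ v_j)$ with $v_j\in\mathcal A$ and $|J|<k$, which is a smooth function of at most $2k-1$ variables. Hence, for almost every $\theta\in\mathcal B\cap U$, all rivals are regular points of $\Psi$ in $\mathcal A^k$.

Cover the regular points by countably many open sets $O$ on which $\Psi$ is a diffeomorphism. For one of them, the local diffeomorphism $\eta(\theta)=(\Psi|_O)^{-1}(\Psi(\theta))$ gives a rival of $\theta$ for all $\theta$ in a set $E\subset\Omega\cap U$ of positive measure. From now on we discard null subsets of $E$ without comment.

\emph{Step 3: tangent spaces.} Applying (D) to $\Phi(\eta(\theta))-\Phi(\theta)$ gives $D\Phi(\eta)\,D\eta=D\Phi(\theta)$ on $E$. As $D\eta$ is invertible, $D\Phi(\eta)$ and $D\Phi(\theta)$ have the same range. So for each $j$ there are affine functions $\ell_i$ and $m_i$ with
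\[
g_j\circ v_j=\sum_i\ell_i\,(g_i\circ u_i),\qquad t\,(g_j\circ v_j)=\sum_im_i\,(g_i\circ u_i).
\]
By Step 1, $t\ell_i=m_i$, so each $\ell_i$ is a constant. Therefore
\begin{equation}
\label{span}
g_j\circ v_j(\theta)=\sum_ic_{ji}(\theta)\,(g_i\circ u_i),\qquad\theta\in E.
\end{equation}
The $c_{ji}$ are coordinates of $-D\Psi(\theta)^{-1}\pi(g_j\circ v_j(\theta))$, so they are restrictions of smooth functions.

\emph{Step 4: only one coefficient is nonzero.} Fix $j$. Suppose that on a subset of $E$ of positive measure, $\{i:c_{ji}\ne0\}$ equals a fixed set $I$ with at least two elements. Take any two of them, and call them $1$ and $2$. At a density point of this subset which belongs to it, consider the directions $\ell=(\ell_1,\ell_2,0,\dots,0)$ with $Dv_j[\ell]=0$. They form a space $N$ of dimension at least $4-2=2$. By (D) we may differentiate (\ref{span}) in a direction $\ell\in N$, which gives
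\[
0=\sum_i\bigl\{c_{ji}\,\ell_i\,(g_i'\circ u_i)+Dc_{ji}[\ell]\,(g_i\circ u_i)\bigr\}.
\]
The $i$th term lies in $W_i\circ u_i$, so it is a polynomial by (\ref{independent}). By Lemma \ref{nonpolynomial}(ii), $\ell_1$ and $\ell_2$ are constants. Since $\dim N\ge2$, the space $N$ contains the direction with $\ell_1=\ell_2=1$. The same lemma now shows that $g_1$ and $g_2$ are exponentials.

Thus $g_i=C_ie^{-\lambda_it}$ for all $i\in I$. Outside a null set, the numbers $\lambda_ib_i$, $i\in I$, are distinct. Then (\ref{span}) shows that $g_j$ is a finite sum of exponentials and that $\lambda_1b_1/(\lambda_2b_2)$ is the ratio of two of its exponents. These exponents are determined by $g_j$ and do not depend on $\theta$. So $b_1/b_2$ is confined to a finite set, which is impossible on a set of positive measure.

\emph{Step 5: conclusion for $p=1$.} By Step 4, for some $\theta\in E$ there is a map $\tau$ such that each $g_j\circ v_j$ is a positive multiple of $g_{\tau(j)}\circ u_{\tau(j)}$. The measure $g_i\circ u$ is finite on right half-lines exactly when $u$ has positive slope. So the slopes of $v_j$ and $u_{\tau(j)}$ have the same sign. Integrating from the end at which the measures are finite gives
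\[
h_j\circ v_j=\kappa_j\,h_{\tau(j)}\circ u_{\tau(j)},\qquad\kappa_j>0.
\]
The functions $h_i\circ u_i$ are linearly independent, because their derivatives are. Hence $\Phi(\eta)=\Phi(\theta)$ yields $\sum_{j:\tau(j)=i}\kappa_j=1$ for every $i$. So $\tau$ is onto, hence a permutation, and all $\kappa_j$ equal $1$. Then $\eta$ is not a rival of $\theta$, a contradiction.

\emph{Step 6: general $p$.} Choose a basis $z_1,\dots,z_p$ with $d_i^Tz_m\ne0$ for all $i$ and $m$. For almost every parameter, the restrictions of $(u_1,\dots,u_k)$ to the $p$ lines $\R z_m$ have no rivals, and the numbers $F_i(a_i)$ are distinct. On each line the factors then agree up to a permutation. The values at the origin force these permutations to be one and the same $\tau$.

Put $T_j=F_j^{-1}\circ F_{\tau(j)}$, so that $v_j=T_j\circ u_{\tau(j)}$ on all $p$ lines. On the first line $u_{\tau(j)}$ is non-constant, so $T_j$ is affine. The affine functions $v_j$ and $T_j\circ u_{\tau(j)}$ agree on all the lines, and hence on $\R^p$. \qed

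\section{Proof of Theorem \ref{ml}}
\label{app:ml}

(i) We first show that $s_{\theta_n}\to s$, using the standard device of averaging the fitted and the true likelihood. Put
\[
p_\theta=Ss_\theta(X)+(1-S)(1-s_\theta(X)),\qquad L=-\log p_{\theta^*},\qquad m_\theta=\log\frac{1+|p_\theta|e^{L}}2.
\]
The entropy of a binary variable is at most $\log2$, so $EL\le\log2$. Also $|m_\theta|\le\log2+L$.

The functions $F(\beta_0+\beta^Tx)$ form a bounded VC-subgraph class \cite[Lemmas 2.6.15 and 2.6.18]{VW96}. The class is pointwise measurable, so it is Glivenko--Cantelli. By \cite[Theorem 3]{VW00}, a class obtained by applying a continuous function to finitely many Glivenko--Cantelli classes is again Glivenko--Cantelli, provided it has an integrable envelope. Apply this to the two factors of $s_\theta$, together with $S$ and $L$. With $P_n$ the empirical measure, we obtain $\sup_\theta|P_nm_\theta-Em_\theta|\to0$ almost surely. We work on this event.

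Concavity of the logarithm and Pinsker's inequality give, respectively,
\[
P_nm_\theta\ge\tfrac12\{Q_n(\theta)-Q_n(\theta^*)\},\qquad Em_\theta\le-\tfrac12\int(s_\theta-s)^2\,dP_X.
\]
Hence $s_{\theta_n}\to s$ in $L^2(P_X)$. Any subsequence therefore has a further subsequence along which $s_{\theta_n}\to s$ on a set $D\subset\mathcal X$ of probability one. The set $D$ is dense in $\mathcal X$.

We claim that such a subsequence is bounded. Let $u_n,v_n$ be the two affine predictors of $\theta_n$, and $u^*,v^*$ those of $\theta^*$. If the claim fails, we may assume by symmetry that $\|u_n\|\to\infty$ and $u_n/\|u_n\|\to\bar u\ne0$. If $\bar u(x)<0$ for some $x\in D$, then $s_{\theta_n}(x)\to0$, although $s(x)>0$. So $\bar u\ge0$ on $\mathcal X$.

On $D\cap\{\bar u>0\}$ we have $F(u_n)\to1$, and so $v_n\to F^{-1}(s)$. The restrictions of affine functions to this set form a finite-dimensional space, which is closed under pointwise limits. Thus $s=F(v)$ there for some affine $v$. By continuity, the same holds on $\mathcal X\cap\{\bar u>0\}$.

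The function $\bar u$ does not vanish on all the lines (or open segments) in (A). Being affine and nonnegative, it is positive throughout one of them. Using analytic continuation in the case of a segment, we get $F(v)=F(u^*)F(v^*)$ on a whole line parallel to $z$. On that line $v<u^*$ and $v<v^*$, so all three functions have the same slope. This contradicts (A) and proves the claim.

Every limit point $\theta$ of the subsequence satisfies $s_\theta=s$ on $\mathcal X$, so $\theta\in[\theta^*]$ by Theorem \ref{every}. This proves the convergence. It also shows that the closed sets $\{\theta:Q_n(\theta)\ge Q_n(\theta^*)\}$ are bounded for large $n$, so the continuous function $Q_n$ attains its maximum.

(ii) The information matrix is $I(\theta^*)=E[\nabla s_{\theta^*}\nabla s_{\theta^*}^T/\{s(1-s)\}]$, with the gradient taken in $\theta$. A vector in its kernel corresponds to affine functions $\ell_1,\ell_2$ with
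\[
\ell_1h'(u^*)+\ell_2h'(v^*)=0\qquad\text{on }\mathcal X.
\]
By analyticity, this holds on every line containing a segment from (A). Suppose that $\ell_1$ and $\ell_2$ do not both vanish on such a line. As $h'<0$, the functions $\ell_1$ and $-\ell_2$ have the same sign at each of its points. So $\ell_2=-C\ell_1$ there with $C>0$, and $h'(u^*)=Ch'(v^*)$.

The slopes $b_1,b_2$ of $u^*,v^*$ along the line differ, so $u^*$ and $v^*$ take a common value $a$ at some point of it. This gives $C=1$ and $h'(a+b_1t)=h'(a+b_2t)$ for all $t$. If $|b_1|\ne|b_2|$, iteration and continuity show that $h'$ is constant. If $b_1=-b_2$, then $h'$ is symmetric about $a$. Both contradict (\ref{ends}). Hence $\ell_1$ and $\ell_2$ vanish on all the lines, and so everywhere. Thus $I(\theta^*)$ is nonsingular.

Since $X$ is bounded, the derivatives of the log-likelihood up to order three are uniformly bounded near $\theta^*$. The estimator is consistent by (i) and solves the likelihood equations. Asymptotic normality now follows from the classical theorem on consistent roots of smooth estimating equations with a nonsingular derivative \cite[Theorem 5.41]{vdV}. \qed

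\begin{thebibliography}{99}

\bibitem{AG} T.W. Anderson and S.G. Ghurye, Identification of parameters by the distribution of a maximum random variable, \emph{J. Roy. Statist. Soc. B} 39 (1977), 337--342.

\bibitem{BRD} J. Bekker, P. Robberechts and J. Davis, Beyond the selected completely at random assumption for learning from positive and unlabeled data, \emph{ECML PKDD}, 2019.

\bibitem{CC} L. Chiantini and C. Ciliberto, Weakly defective varieties, \emph{Trans. Amer. Math. Soc.} 354 (2002).

\bibitem{DDD} A. Diop, A. Diop and J.-F. Dupuy, Maximum likelihood estimation in the logistic regression model with a cure fraction, \emph{Electron. J. Stat.} 5 (2011).

\bibitem{EN} C. Elkan and K. Noto, Learning classifiers from only positive and unlabeled data, \emph{KDD}, 2008.

\bibitem{FMRT} K. Furma\'nczyk, J. Mielniczuk, W. Rejchel and P. Teisseyre, Double logistic regression approach to biased positive-unlabeled data, \emph{ECAI}, 2023; arXiv:2209.07787.

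\bibitem{Gong} C. Gong et al., Instance-dependent positive and unlabeled learning with labeling bias estimation, \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 44 (2022).

\bibitem{Kato} M. Kato, T. Teshima and J. Honda, Learning from positive and unlabeled data with a selection bias, \emph{ICLR}, 2019.

\bibitem{KK} J. Knape and F. Korner-Nievergelt, Estimates from non-replicated population surveys rely on critical assumptions, \emph{Methods Ecol. Evol.} 6 (2015).

\bibitem{LR} K.-S. Lau and C.R. Rao, Integrated Cauchy functional equation and characterizations of the exponential law, \emph{Sankhy\=a A} 44 (1982).

\bibitem{MY} Y. Ma and P. Yang, Robust estimation of max-location models, arXiv:2612.14577, 2026.

\bibitem{MNM} A. Mukherjea, A. Nakassis and J. Miyashita, Identification of parameters by the distribution of the maximum random variable: the Anderson--Ghurye theorem, \emph{J. Multivariate Anal.} 18 (1986).

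\bibitem{Neumann} P.M. Neumann, The structure of finitary permutation groups, \emph{Arch. Math.} 27 (1976).

\bibitem{Poirier} D.J. Poirier, Partial observability in bivariate probit models, \emph{J. Econometrics} 12 (1980).

\bibitem{RTM} W. Rejchel, P. Teisseyre and J. Mielniczuk, Joint empirical risk minimization for instance-dependent positive-unlabeled data, arXiv:2312.16557.

\bibitem{SSZ} N. Shajarisales, P. Spirtes and K. Zhang, Learning from positive and unlabeled data by identifying the annotation process, arXiv:2003.01067, 2020.

\bibitem{TEY} Y. Tomo, S. Eguchi and D. Yoneoka, Revisiting zero-inflated logistic regression: sign flip under misspecification, existence of the maximum likelihood estimate, and identifiability with shared covariates, arXiv:2604.20322, 2026.

\bibitem{vdV} A.W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.

\bibitem{VW96} A.W. van der Vaart and J.A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.

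\bibitem{VW00} A.W. van der Vaart and J.A. Wellner, Preservation theorems for Glivenko--Cantelli and uniform Glivenko--Cantelli classes, in \emph{High Dimensional Probability II}, Birkh\"auser, 2000.

\bibitem{VB} V. Vla\v{c}i\'c and H. B\"olcskei, Affine symmetries and neural network identifiability, \emph{Adv. Math.} 376 (2021).

\bibitem{Yuan} M. Yuan, On the identifiability of additive index models, \emph{Statist. Sinica} 21 (2011).

\end{thebibliography}

\end{document}
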